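\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\defeq}{\doteq}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}_{p,n}}
\newcommand{\CI}{\mathcal{I}}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\title{Optimal Sample Complexity of the Sign-Perturbed Sums Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
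The Sign-Perturbed Sums (SPS) method ranks a reference sum among $m-1$ randomly perturbed ones, and returns a confidence region of exact level $1-q/m$ for the parameter of a $d$-dimensional linear regression. The known finite-sample bounds on the diameter of this region require incoherent regressors, and they deteriorate as more perturbations are used. We prove a bound that needs no coherence assumption. For regressors of coherence $\mu$, it is finite and holds with probability $1-\delta$ as soon as the sample size exceeds $\mu d\,(\log_2(m/q)+q^{-1}\log_2(d/\delta)+4)$. We show that this threshold is optimal in the worst case, apart from the value of the additive constant. Beyond twice the threshold, we determine the worst-case radius of the region up to an absolute factor, jointly in all parameters, by an upper bound whose leading constants are sharp. The main tool is a dimension-free semidefinite bound on the moment generating function of a sign-perturbed covariance matrix.
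\end{abstract}

\noindent\emph{Key words:} linear regression, confidence regions, sample complexity, lower bounds, matrix concentration

\section{Introduction}\label{sec:intro}

An identified model can be used safely only together with a statement of its accuracy. The classical theory supplies such statements through limit theorems \cite{Ljung}. The more recent \emph{non-asymptotic} theory \cite{Ziemann} replaces these by concentration inequalities, but its error bounds contain noise parameters that the user seldom knows.

Resampling methods, such as Leave-out Sign-dominant Correlation Regions \cite{LSCR} and \emph{Sign-Perturbed Sums} (SPS) \cite{SPS}, need no such knowledge. Given integers $m>q>0$, SPS builds a region around the least squares (LS) estimate that covers the true parameter with probability exactly $p=1-q/m$, provided that the noises are independent and symmetric. Its consistency and asymptotic shape were established in \cite{Weyer}, and conditions for its boundedness were given in \cite{Care}. Related sign-flipping regions for a mean vector are studied in \cite{Arlot,Zinovev}.

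The \emph{size} of SPS regions for finite samples was analyzed by Szentp\'eteri and Cs\'aji, first in the scalar case \cite{SC0} and then in dimension $d$ \cite{SC1}. They assume $\sigma$-subgaussian noises and regressors in general position, with average excitation at least $\lambda_0$ and coherence at most $\kappa n^{1-\rho}$. Their main result \cite[Theorem 2]{SC1} is a diameter bound at confidence $1-\delta$. It applies when $n^\rho>2\kappa d^2\ln(4d(m-q)/\delta)$, and for large $n$ it is equivalent to
\begin{equation}\label{eq:old}
4\sigma\left(\frac{d+8d\ln^{1/2}(4(m-q)/\delta)}{n\lambda_0}\right)^{1/2}.
\end{equation}
The same authors treated the ellipsoidal outer approximation of SPS in \cite{SC2} and ridge regression in \cite{SC3}. The last paper relaxes the sample size condition to
\begin{equation}\label{eq:oldthreshold}
n^\rho>2\kappa d\ln\big(4d(m-q)/\delta\big),
\end{equation}
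which is the best condition known to us.

These analyses bound one perturbed sum at a time. A parameter is accepted, however, only if $q$ perturbed sums are large \emph{at that same parameter}. We exploit this fact. The \emph{main contributions} are the following.
\begin{enumerate}
\item We bound the diameter without any coherence or general position assumption (Theorem \ref{thm:main}). The bound applies, for example, to i.i.d.\ regressors that have no finite moments.
\item Under the earlier assumptions, we replace \eqref{eq:oldthreshold} by
\begin{equation}\label{eq:newthreshold}
n^\rho>\kappa d\Big(\log_2\frac mq+\frac1q\log_2\frac d\delta+4\Big).
\end{equation}
For $q\ge\log_2(d/\delta)$ the bracket is at most $5+\log_2\frac1{1-p}$, so the logarithms of $d$, $m$ and $1/\delta$ all disappear. We also replace \eqref{eq:old} by $2\sigma(\sqrt d+\sqrt{2\ell})/\sqrt{n\lambda_0}$, where $\ell=\ln(em/q)+q^{-1}\ln(8/\delta)$ (Theorem \ref{thm:sharp}).
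\item We prove matching lower bounds (Theorem \ref{thm:lower}). The bracket in \eqref{eq:newthreshold} is optimal up to an additive constant, and the radius is optimal up to an absolute factor. The lower bounds also show that the dependence on $\delta$ in \eqref{eq:old} needs a correction (Remark \ref{rem:correction}).
\end{enumerate}

Sections \ref{sec:setting} and \ref{sec:sps} describe the model and the algorithm. The upper bounds are in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:numerical} compares the old and new bounds numerically, and Section \ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

\section{Problem Setting}\label{sec:setting}

We first fix the model and define the measure of excitation that enters our bounds.

\subsection{Data Generation}

The observations are
\begin{equation}
Y_t\defeq\varphi_t\tr\theta^*+W_t,\qquad t\in[n]\defeq\{1,\dots,n\},
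\end{equation}
with deterministic regressors $\varphi_t\in\BR^d$, an unknown parameter $\theta^*\in\BR^d$ and random noises $W_t$. Random regressors that are independent of the noises are covered by conditioning. Let $\Phi_n$ be the matrix with rows $\varphi_t\tr$, let $y_n$ and $w_n$ collect the outputs and the noises, and put $R_n\defeq\Phi_n\tr\Phi_n$ and $\bar R_n\defeq R_n/n$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\|v\|_R^2\defeq v\tr Rv$, and $\preceq$ for the semidefinite order. Diameters are Euclidean.

\subsection{Assumptions}

\begin{assumption}\label{A1}
The noises are independent, and $\BE\, e^{\lambda W_t}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\BR$ and $t\in[n]$.
\end{assumption}

Symmetry of the noises is needed for the coverage of SPS, but not for our upper bounds.

\begin{assumption}\label{A2}
The matrix $R_n$ is nonsingular.
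\end{assumption}

This is needed to define the algorithm and the LS estimate $\hat\theta_n\defeq R_n^{-1}\Phi_n\tr y_n$. Let $U\defeq\Phi_nR_n^{-1/2}$, with rows $u_t\tr$, so that $\sum_tu_tu_t\tr=I$. The numbers $h_t\defeq\|u_t\|^2$ are the \emph{leverages}, and $\mu(\Phi_n)\defeq\frac nd\max_th_t$ is the \emph{coherence}. We put
\begin{equation}
N_n\defeq\frac1{\max_th_t}=\frac n{d\,\mu(\Phi_n)},
\end{equation}
which can be read as the effective number of observations per direction. The assumptions of \cite{SC1} include
\begin{equation}\label{eq:oldassumptions}
\lambda_{\min}(R_n)\ge n\lambda_0,\qquad N_n\ge n^\rho/(\kappa d).
\end{equation}

We do not impose \eqref{eq:oldassumptions}. A single very large regressor brings $N_n$ close to $1$, so we allow the analysis (not the algorithm) to discount such regressors. For $\omega\in[0,1]^n$ let $R_\omega\defeq\sum_t\omega_t\varphi_t\varphi_t\tr$. The \emph{excitation at level} $N>0$ is
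\begin{equation}\label{eq:Lambda}
\Lambda_n(N)\defeq\max\big\{\lambda_{\min}(R_\omega):\ \omega\in[0,1]^n,\ \ N\omega_t\varphi_t\varphi_t\tr\preceq R_\omega\ \text{for all }t\in[n]\big\}.
\end{equation}
This is the value of a semidefinite program. It is at least the excitation that survives the removal of any $dN$ regressors.

\begin{lemma}\label{lem:weights}
Assume \ref{A2}. If $N\le N_n$, then $\Lambda_n(N)=\lambda_{\min}(R_n)$. For every $N>0$,
\begin{equation}\label{eq:deletion}
\Lambda_n(N)\ge\min_{J\subseteq[n],\ |J|\le dN}\lambda_{\min}\Big(\sum_{t\notin J}\varphi_t\varphi_t\tr\Big).
\end{equation}
\end{lemma}

Inequality \eqref{eq:deletion} is a consequence of the row reweighting theorem of Cohen et al.\ \cite[Theorem 2]{Cohen}. A short proof is included in Appendix \ref{app:weights}.

\section{The Sign-Perturbed Sums Algorithm}\label{sec:sps}

We analyze the method of \cite{SPS} without modification. It has two parts.

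\medskip\noindent\textbf{Initialization.} Choose integers $m>q>0$ with $p=1-q/m$. Draw independent uniform signs $\alpha_{i,t}\in\{-1,1\}$ for $i\in[m-1]$ and $t\in[n]$, and a uniform permutation $\pi$ of $\{0,\dots,m-1\}$. The signs, the permutation and the data are independent. Set $\alpha_{0,t}\defeq1$.

\medskip\noindent\textbf{Indicator.} Given $\theta\in\BR^d$, compute
\begin{equation}
S_i(\theta)\defeq\bar R_n^{-1/2}\,\frac1n\sum_{t=1}^n\alpha_{i,t}\varphi_t(Y_t-\varphi_t\tr\theta),\qquad i=0,\dots,m-1.
\end{equation}
Say that $i\in[m-1]$ \emph{supports} $\theta$ if $\|S_i(\theta)\|>\|S_0(\theta)\|$, or if the two norms are equal and $\pi(i)>\pi(0)$. Accept $\theta$ if at least $q$ indices support it. Equivalently, the rank of $\|S_0(\theta)\|$ is at most $m-q$.

\medskip
The SPS region $\CC$ is the set of accepted parameters.

\begin{theorem}[\cite{SPS}]
If \ref{A2} holds and the noises are independent and symmetric about zero, then $\BP(\theta^*\in\CC)=p$.
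\end{theorem}

\section{Sample Complexity of SPS}\label{sec:upper}

For $\delta\in(0,1)$, define
\begin{equation}\label{eq:g}
g\defeq\log_2\frac mq+\frac1q\log_2\frac d\delta+4,\qquad
\ell\defeq\ln\frac{em}q+\frac1q\ln\frac8\delta .
\end{equation}
Note that $1\le\ell\le g$. Our first theorem places no restriction on the coherence.

\begin{theorem}\label{thm:main}
Assume \ref{A1} and \ref{A2}. Let $\delta\in(0,1)$, and let $N>g$ satisfy $\Lambda_n(N)>0$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\diam\CC\le\frac{4\sigma\Big(\sqrt d+\sqrt{2\ln\frac{2m}{q\delta}}\Big)}{\sqrt{\Lambda_n(N)\,(1-g/N)^3}}.
\end{equation}
\end{theorem}

Under \eqref{eq:oldassumptions} we may take $N=n^\rho/(\kappa d)$. Then $\Lambda_n(N)\ge n\lambda_0$, and $N>g$ is condition \eqref{eq:newthreshold}. When the regressors are incoherent, the numerator can be improved as well.

\begin{theorem}\label{thm:sharp}
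Assume \ref{A1} and \ref{A2}. Let $\delta\in(0,1)$, suppose that $N_n>g$, and put $\gamma_n\defeq(1-g/N_n)^3$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:sharp}
\sup_{\theta\in\CC}\|\theta-\hat\theta_n\|_{R_n}\le\frac{\sigma\big(\sqrt d+\sqrt{2\ell}+\Delta_n\big)}{1-\sqrt{1-\gamma_n}},
\qquad
\Delta_n\defeq\frac{1+\sqrt{2\ell}}{\sqrt{N_n}}\Big(\sqrt d+\sqrt{8\ln\tfrac{8d}\delta}\Big).
\end{equation}
In particular, if $N_n\ge2g$, then the bound is at most
\begin{equation}\label{eq:order}
C\sigma\Big(d+\ell+\frac{\ell\ln(1/\delta)}{N_n}\Big)^{1/2},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

Multiplying \eqref{eq:sharp} by $2/\sqrt{\lambda_{\min}(R_n)}$ bounds the diameter. As $N_n\to\infty$, the right-hand side of \eqref{eq:sharp} tends to $\sigma(\sqrt d+\sqrt{2\ell})$. Both theorems improve when $m$ and $q$ grow with $p$ fixed.

The next corollary illustrates the gain from dropping the coherence assumption. It requires no moment of the regressors.

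\begin{corollary}\label{cor:iid}
Assume \ref{A1}. Let the regressors be i.i.d.\ and independent of the noises, and suppose that $\BP(|\varphi_1\tr v|\ge\tau)\ge b$ for some $\tau,b>0$ and all unit vectors $v$. There is an absolute constant $C$ such that, if $n\ge 8dg/b+C(d+\ln(1/\delta))/b^2$, then with probability at least $1-2\delta$, \ref{A2} holds and
\begin{equation}
\diam\CC\le\frac{23\,\sigma}{\tau\sqrt{bn}}\Big(\sqrt d+\sqrt{2\ln\tfrac{2m}{q\delta}}\Big).
\end{equation}
\end{corollary}

\begin{proof}
We use the small-ball argument of \cite{KM}. Over a class of sets of VC dimension $V$, empirical and true probabilities differ by at most an absolute multiple of $((V+\ln(1/\delta))/n)^{1/2}$, with probability at least $1-\delta$; see \cite[Section 8.3]{Vershynin} and the bounded differences inequality. The sets $\{\varphi:|\varphi\tr v|\ge\tau\}$ are unions of two half-spaces, so $V=\mathcal O(d)$. Hence, with probability at least $1-\delta$, every unit vector $v$ has at least $bn/2$ indices $t$ with $|\varphi_t\tr v|\ge\tau$. On this event, \eqref{eq:deletion} with $N=bn/(4d)\ge2g$ gives $\Lambda_n(N)\ge\tau^2bn/4$. Apply Theorem \ref{thm:main} conditionally on the regressors, and note that $4\sqrt{32}<23$.
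\end{proof}

Thus, for fixed $p$ and $b$, and $q\ge\log_2(d/\delta)$, a sample of size $\mathcal O(d+\ln(1/\delta))$ suffices.

The set $\CC-\hat\theta_n$ scales linearly with the noise, so we take $\sigma=1$ in all remaining proofs.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
We first show that every supporting index confines the parameter to an ellipsoid. Next, we show that discounting regressors enlarges these ellipsoids. The third step proves that no direction is long in $q$ of them at once. The last step bounds the contribution of the noise.

\medskip\noindent\emph{Step i)} Let $r\defeq(I-UU\tr)w_n$ be the vector of LS residuals, and define
\begin{equation}
D_i\defeq\diag(\alpha_{i,1},\dots,\alpha_{i,n}),\quad K_i\defeq U\tr D_iU,\quad z_i\defeq U\tr D_ir,\quad x\defeq R_n^{1/2}(\theta-\hat\theta_n).
\end{equation}
Then $\|K_i\|\le1$. Since $y_n-\Phi_n\theta=r-Ux$ and $U\tr r=0$, we have, as in \cite[Section VI]{SPS},
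\begin{equation}\label{eq:sums}
\sqrt n\,S_0(\theta)=-x,\qquad\sqrt n\,S_i(\theta)=z_i-K_ix.
\end{equation}
From now on, $\CI$ denotes a subset of $[m-1]$ with $q$ elements. For each $\theta\in\CC$ there is an $\CI$ such that
\begin{equation}\label{eq:accept}
\|x\|\le\|z_i-K_ix\|\qquad\text{for all }i\in\CI.
\end{equation}

The following is a short form of the ellipsoid representation in \cite{SC1}. The matrix $E_i\defeq(I-UU\tr)D_iU$ satisfies $E_i\tr E_i=I-K_i^2$ and $z_i=E_i\tr w_n$. Take a polar decomposition $E_i=V_i\Gamma_i$, where $\Gamma_i\defeq(I-K_i^2)^{1/2}$ and $V_i\in\BR^{n\times d}$ has orthonormal columns and depends only on the signs. With $\zeta_i\defeq V_i\tr w_n$ we have $z_i=\Gamma_i\zeta_i$. Since $\Gamma_i$ and $K_i$ commute,
\[
\|x\|^2-\|z_i-K_ix\|^2=\|\Gamma_ix+K_i\zeta_i\|^2-\|\zeta_i\|^2 .
\]
Therefore \eqref{eq:accept} implies $\|\Gamma_ix\|\le2\|\zeta_i\|$, that is,
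\begin{equation}\label{eq:ellipsoid}
x\tr(I-K_i^2)x\le4\|\zeta_i\|^2\qquad\text{for all }i\in\CI.
\end{equation}

\medskip\noindent\emph{Step ii)} Let $\omega$ attain the maximum in \eqref{eq:Lambda}, and put
\[
v_t\defeq\sqrt{\omega_t}\,R_\omega^{-1/2}\varphi_t,\qquad
\tilde K_i\defeq\sum_{t=1}^n\alpha_{i,t}v_tv_t\tr,\qquad
\tilde x\defeq R_\omega^{1/2}(\theta-\hat\theta_n).
\]
The vectors $v_t$ are deterministic and satisfy
\begin{equation}\label{eq:frame}
\sum_{t=1}^nv_tv_t\tr=I,\qquad\max_t\|v_t\|^2\le1/N.
\end{equation}
The substitution $\tilde\eta=R_\omega^{1/2}\eta$ gives
\[
\min_{\eta\in\BR^d}\sum_{t=1}^n\omega_t\big(\alpha_{i,t}\varphi_t\tr(\theta-\hat\theta_n)-\varphi_t\tr\eta\big)^2
=\min_{\tilde\eta\in\BR^d}\big(\|\tilde x\|^2-2\tilde\eta\tr\tilde K_i\tilde x+\|\tilde\eta\|^2\big)
=\tilde x\tr(I-\tilde K_i^2)\tilde x .
\]
The left-hand side is nondecreasing in each $\omega_t$. By the same computation, it equals $x\tr(I-K_i^2)x$ when all weights are one. Hence
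\begin{equation}\label{eq:monotone}
\tilde x\tr(I-\tilde K_i^2)\tilde x\le x\tr(I-K_i^2)x .
\end{equation}

\medskip\noindent\emph{Step iii)} The key estimate is the following lemma, proved in Appendix \ref{app:mgf}.

\begin{lemma}\label{lem:mgf}
Let $v_1,\dots,v_n$ satisfy \eqref{eq:frame}, and let $K=\sum_t\alpha_tv_tv_t\tr$ with independent uniform signs $\alpha_t$. Then
\begin{equation}\label{eq:mgf}
\BE\,e^{sK}\preceq\cosh^N(s/N)\,I\qquad\text{for all }s\in\BR.
\end{equation}
\end{lemma}

Equality holds when each vector of an orthonormal basis, scaled by $N^{-1/2}$, is repeated $N$ times. The inequality obtained by taking traces in \eqref{eq:mgf} follows from the standard theory \cite{Tropp}, but using it would cost a factor $d$ for each of the $q$ indices. The semidefinite form lets us pay this factor only once. This gives the next lemma, proved in Appendix \ref{app:gap}.

\begin{lemma}\label{lem:gap}
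Let $v_1,\dots,v_n$ satisfy \eqref{eq:frame} with $N>g$, and let $\tilde K_i=\sum_t\alpha_{i,t}v_tv_t\tr$ and $\gamma\defeq(1-g/N)^3$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:gap}
\frac1q\sum_{i\in\CI}\tilde K_i^2\preceq(1-\gamma)I\qquad\text{for every }\CI.
\end{equation}
\end{lemma}

Average \eqref{eq:ellipsoid} and \eqref{eq:monotone} over $i\in\CI$. On the event \eqref{eq:gap}, every $\theta\in\CC$ then satisfies
\begin{equation}\label{eq:almost}
\gamma\,\Lambda_n(N)\,\|\theta-\hat\theta_n\|^2\le\gamma\|\tilde x\|^2\le4X^2,\qquad
X\defeq\max_\CI\Big(\frac1q\sum_{i\in\CI}\|\zeta_i\|^2\Big)^{1/2}.
\end{equation}

\medskip\noindent\emph{Step iv)} To bound $X$ we use a standard tail estimate, in the spirit of \cite{HKZ}. Its proof is in Appendix \ref{app:tail}.

\begin{lemma}\label{lem:tail}
(a) If a random vector $Z$ satisfies $\BE\,e^{v\tr Z}\le e^{v\tr\Sigma v/2}$ for all $v$, where $\Sigma\succeq0$, then
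\[
\BE\,e^{\lambda\|Z\|^2/2}\le\exp\Big(\frac{\lambda\Tr\Sigma}{2(1-\lambda\|\Sigma\|)}\Big)\qquad\text{for }0\le\lambda<1/\|\Sigma\|.
\]
(b) Let $a,b>0$ and $A\ge1$. If $X\ge0$ and $\BE\,e^{\lambda X^2/2}\le A\exp\big(\frac{\lambda a^2}{2(1-\lambda b^2)}\big)$ for $0\le\lambda<b^{-2}$, then $\BP\big(X>a+b\sqrt{2\ln(A/\eta)}\big)\le\eta$ for all $\eta\in(0,1)$.
\end{lemma}

By \ref{A1}, given the signs, each $\zeta_i$ satisfies the hypothesis of (a) with $\Sigma=I$. By convexity of the exponential,
\[
\BE\,e^{\lambda X^2/2}\le\frac1q\sum_{i=1}^{m-1}\BE\,e^{\lambda\|\zeta_i\|^2/2}\le\frac mq\exp\Big(\frac{\lambda d}{2(1-\lambda)}\Big),\qquad0\le\lambda<1 .
\]
Part (b) gives $X\le\sqrt d+\sqrt{2\ln(2m/(q\delta))}$ with probability at least $1-\delta/2$. Together with \eqref{eq:almost} and the triangle inequality, this proves \eqref{eq:main}.
\end{proof}

\begin{remark}
Assumption \ref{A1} was used only in Step iv). If the noises are merely centered and uncorrelated, with variances at most $\sigma^2$, then $\BE X^2\le\sigma^2dm/q$. By Markov's inequality, \eqref{eq:main} then holds with the numerator $4\sigma\sqrt{2dm/(q\delta)}$.
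\end{remark}

In the next proof and in Appendix \ref{app:gap} we use \cite[Lemma 3.4]{Tropp}. It states that independent random symmetric matrices $X_j$ with finite $\BE\,e^{X_j}$ satisfy
\begin{equation}\label{eq:tropp}
\BE\Tr\exp\Big(\sum_jX_j\Big)\le\Tr\exp\Big(\sum_j\log\BE\,e^{X_j}\Big).
\end{equation}
We also use that $\Tr\exp$ is monotone in the semidefinite order.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sharp}}]
Here we condition on the noise instead of the signs, which makes the vectors $z_i$ independent. We reduce the claim to a bound on these vectors, bound them in terms of the residuals, and then bound the residuals.

\medskip\noindent\emph{Step i)} Apply Lemma \ref{lem:gap} with $v_t=u_t$ and $N=N_n$. On its event, \eqref{eq:accept} and Minkowski's inequality show that every $\theta\in\CC$ satisfies
\begin{equation}\label{eq:fixedpoint}
\|x\|\le Z+\sqrt{1-\gamma_n}\,\|x\|,\qquad Z\defeq\max_\CI\Big(\frac1q\sum_{i\in\CI}\|z_i\|^2\Big)^{1/2}.
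\end{equation}
For the estimation of a mean, this triangle inequality is applied to individual sign patterns in \cite{Arlot,Zinovev}.

\medskip\noindent\emph{Step ii)} Let $H\defeq\diag(r)U$. Given $w_n$, the vectors $z_i=\sum_t\alpha_{i,t}r_tu_t$ are independent, and they satisfy the hypothesis of Lemma \ref{lem:tail}(a) with $\Sigma=H\tr H$. There are at most $(em/q)^q$ sets $\CI$, so
\[
\BE\big[e^{\lambda qZ^2/2}\,\big|\,w_n\big]\le\Big(\frac{em}q\Big)^q\exp\Big(\frac{\lambda q\|H\|_{\rm F}^2}{2(1-\lambda\|H\|^2)}\Big),\qquad 0\le\lambda<\|H\|^{-2}.
\]
Apply Lemma \ref{lem:tail}(b) to $\sqrt q\,Z$, the case $H=0$ being trivial. With probability at least $1-\delta/8$,
\begin{equation}\label{eq:Z}
Z\le\|H\|_{\rm F}+\sqrt{2\ell}\,\|H\| .
\end{equation}

\medskip\noindent\emph{Step iii)} Let $H_0\defeq\diag(w_n)U$. Then
\[
\|H-H_0\|_{\rm F}^2=\sum_th_t(UU\tr w_n)_t^2\le\|U\tr w_n\|^2/N_n .
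\]
For $0\le\lambda<N_n$ put $\psi\defeq\lambda/(2(1-\lambda/N_n))$. Lemma \ref{lem:tail}(a) gives $\ln\BE\,e^{\lambda h_tW_t^2/2}\le\psi h_t$. Since $u_tu_t\tr$ has rank at most one, it follows that $\log\BE\exp(\lambda W_t^2u_tu_t\tr/2)\preceq\psi\,u_tu_t\tr$. Now $H_0\tr H_0=\sum_tW_t^2u_tu_t\tr$, so independence and \eqref{eq:tropp} yield
\[
\BE\,e^{\lambda\|H_0\|_{\rm F}^2/2}\le e^{\psi d},\qquad\BE\,e^{\lambda\|H_0\|^2/2}\le d\,e^{\psi}.
\]
Also, $U\tr w_n$ satisfies the hypothesis of Lemma \ref{lem:tail}(a) with $\Sigma=I$. Put $\nu\defeq\sqrt{2\ln(8d/\delta)}$. By Lemma \ref{lem:tail}(b), each of the inequalities
\[
\|H_0\|_{\rm F}\le\sqrt d+\frac\nu{\sqrt{N_n}},\qquad\|H_0\|\le1+\frac\nu{\sqrt{N_n}},\qquad\|U\tr w_n\|\le\sqrt d+\nu
\]
fails with probability at most $\delta/8$. When they and \eqref{eq:Z} hold,
\[
Z\le\sqrt d+\sqrt{2\ell}+\frac{(1+\sqrt{2\ell})(\sqrt d+2\nu)}{\sqrt{N_n}}=\sqrt d+\sqrt{2\ell}+\Delta_n .
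\]
The failure probabilities sum to $\delta$, so \eqref{eq:fixedpoint} proves \eqref{eq:sharp}. If $N_n\ge2g$, then $\gamma_n\ge1/8$ and $1\le\ell\le N_n$. Since $\ln(8d)\le3d$, this gives \eqref{eq:order}.
\end{proof}

\begin{remark}
The radius of the ellipsoidal outer approximation \cite{SPS,SC2} is the $q$th largest of the radii of the sets $\{\theta:\|S_0(\theta)\|\le\|S_i(\theta)\|\}$. The proof above, with $(m,q,\delta)$ replaced by $(2,1,q\delta/m)$, bounds each of these radii. By Markov's inequality, the bound fails for $q$ or more indices with probability at most $\delta$. So \eqref{eq:sharp}, with these parameters, also holds for the outer ellipsoid, under the condition $N_n>\log_2(dm/(q\delta))+5$.
\end{remark}

\section{Optimality of the Bounds}\label{sec:lower}

We now show that neither the threshold $g$ nor the order \eqref{eq:order} can be improved. For an integer $N\ge1$, the \emph{periodic design} has $n=dN$ and $\varphi_t=\sqrt d\,e_j$ for $t\equiv j\pmod d$, where $e_1,\dots,e_d$ is the standard basis. It satisfies $\bar R_n=I$, $\mu(\Phi_n)=1$ and $N_n=N$. Appending zero regressors increases the coherence without changing $N_n$ or the region.

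\begin{theorem}\label{thm:lower}
Let $p\ge1/2$ and $0<\delta\le1/100$, and let the noises be i.i.d.\ $\mathcal N(0,\sigma^2)$. There is an absolute constant $c>0$ such that each of the following events has probability greater than $\delta$.
\begin{enumerate}
\item[(a)] For the periodic design with $N\le g-8$: the region $\CC$ contains a whole line.
\item[(b)] For any design satisfying \ref{A2} and $N_n\ge g$: the region contains all $\theta$ with
\[\|\theta-\hat\theta_n\|_{R_n}\le c\,\sigma(d+\ell)^{1/2}.\]
\item[(c)] For the periodic design with $N\ge g$: the region contains all $\theta$ with
\[\|\theta-\hat\theta_n\|_{R_n}\le c\,\sigma\big(d+\ell+\ell\ln(1/\delta)/N\big)^{1/2}.\]
\end{enumerate}
\end{theorem}

For the estimation of a mean using all $2^n$ sign patterns, the radius constructed in \cite{Zinovev} is finite exactly when $n\ge1+\log_2\frac1{1-p}$. This corresponds to the first term of $g$.

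\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
The first step proves (a). The other three steps produce the three terms in (b) and (c). We use the estimate
\begin{equation}\label{eq:binomial}
\BP\big(\mathrm{Bin}(M,\eta)\ge q\big)\ge\tfrac12\min\{1,M\eta/q\}^q,\qquad1\le q\le M .
\end{equation}
For $\eta\ge q/M$ it holds because $q$ is a median of $\mathrm{Bin}(M,q/M)$ \cite{KB}. For smaller $\eta$, keep each success of $\mathrm{Bin}(M,q/M)$ independently with probability $M\eta/q$.

\medskip\noindent\emph{Step i)} Call $\{t:t\equiv j\pmod d\}$ the $j$th block. The residuals sum to zero on each block, and the matrices $K_i$ are diagonal. If the $i$th sign sequence is constant on block $j$, which has probability $2^{1-N}$, then $K_ie_j=\pm e_j$ and $e_j\tr z_i=0$. In that case
\begin{equation}\label{eq:axis}
\|z_i-K_ix\|^2=\|z_i\|^2+\|x\|^2\qquad\text{for all }x\in\BR e_j .
\end{equation}
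If also $\pi(i)>\pi(0)$, then $i$ supports every point of this line.

Let $M\defeq\lfloor m/2\rfloor\ge\max\{q,m/3\}$. With probability at least $1/2$, at least $M$ indices satisfy $\pi(i)>\pi(0)$. Condition on such a $\pi$. The assumption $N\le g-8$ gives $2^{1-N}M/q\ge10(\delta/d)^{1/q}$. By \eqref{eq:binomial}, with probability at least $5\delta/d$, at least $q$ of these indices have constant signs on a given block. The blocks are independent, so $\CC$ contains a line with probability at least $(1-e^{-5\delta})/2>\delta$.

\medskip\noindent\emph{Step ii)} Let $Z_*$ be the $q$th largest of the norms $\|z_i\|$. By \eqref{eq:sums} and $\|K_i\|\le1$, the region contains every $\theta$ with $\|x\|<Z_*/2$. A sum of three terms is at most three times the largest one. It therefore suffices to show, for each term separately, that $Z_*^2$ exceeds an absolute multiple of it with probability greater than $\delta$.

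For the term $d$ we use only $N_n\ge4$. We have $\BE\Tr K_i^2=\sum_th_t^2\le d/4$, so $\Tr(I-K_i^2)\ge d/4$ with probability at least $2/3$. Given the signs, $z_i\sim\mathcal N(0,I-K_i^2)$. On this event, therefore, the conditional expectation of $e^{-\lambda\|z_i\|^2/2}$ is at most $(1+\lambda d/4)^{-1/2}$ for $\lambda>0$. Taking $\lambda=1600/d$ gives
\[
\BP\big(\|z_i\|\le\sqrt d/40\big)\le\frac13+\frac{\sqrt e}{20}\le\frac5{12}.
\]
If $Z_*\le\sqrt d/40$, then this event occurs for at least $m-q\ge m/2$ indices. By Markov's inequality,
\begin{equation}\label{eq:dterm}
\BP\big(Z_*>\sqrt d/40\big)\ge1/6 .
\end{equation}

\medskip\noindent\emph{Step iii)} If $\ell\le16$, then \eqref{eq:dterm} also covers the term $\ell$. Suppose that $\ell>16$, and put
\[
k\defeq\frac1{12}\Big(\ln\frac mq+\frac1q\ln\frac1\delta\Big),\qquad a_t\defeq e_1\tr u_t,\qquad T\defeq\sum_ta_t^2|r_t| .
\]
Then $1\le\ell/16\le k\le N_n$, $\sum_ta_t^2=1$ and $a_t^2\le1/k$.

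We use a grouping argument, as in \cite{MS}. Partition $[n]$ into as few groups $J$ as possible, subject to $\sum_{t\in J}a_t^2\le1/k$. Any two groups together have mass greater than $1/k$, so there are at most $2k$ groups. By the Cauchy--Schwarz inequality,
\[
\sigma_J\defeq\Big(\sum_{t\in J}a_t^2r_t^2\Big)^{1/2}\ge\sqrt k\sum_{t\in J}a_t^2|r_t| .
\]
Given $w_n$, the sum $\sum_{t\in J}\alpha_{i,t}a_tr_t$ is symmetric, with variance $\sigma_J^2$ and fourth moment at most $3\sigma_J^4$. By the Paley--Zygmund inequality, it is at least $\sigma_J/2$ with probability at least $3/32$. These sums are independent and add up to $e_1\tr z_i$. Hence
\[
\BP\big(\|z_i\|\ge\sqrt k\,T/2\,\big|\,w_n\big)\ge(3/32)^{2k}\ge e^{-5k}.
\]
Since $(m-1)e^{-5k}/q\ge me^{-6k}/q\ge\delta^{1/(2q)}$, inequality \eqref{eq:binomial} gives
\begin{equation}\label{eq:conditional}
\BP\big(Z_*\ge\sqrt k\,T/2\,\big|\,w_n\big)\ge\sqrt\delta/2 .
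\end{equation}
We have $r_t\sim\mathcal N(0,1-h_t)$ with $h_t\le1/4$. Thus $\BE T\ge3/5$, and Minkowski's inequality gives $\BE T^2\le\frac\pi2(\BE T)^2$. The Paley--Zygmund inequality yields $\BP(T\ge1/5)\ge\frac49\cdot\frac2\pi>\frac14$. So $Z_*\ge\sqrt k/10$ with probability at least $\sqrt\delta/8>\delta$. This proves (b).

\medskip\noindent\emph{Step iv)} It remains to obtain the last term in (c). Let $s\in\{-1,0,1\}^n$ be supported on the first block, with zero sum and at least $N-1$ nonzero entries. Then $G\defeq s\tr r/\|s\|=s\tr w_n/\|s\|$ is standard normal. For a small absolute constant $c_0>0$ and all $\delta\le1/100$, the event $\mathcal E\defeq\{G\ge c_0\sqrt{\ln(1/\delta)}\}$ has probability greater than $2\sqrt\delta$.

Suppose that $\ell>16$. On $\mathcal E$ we have $T\ge s\tr r/N\ge G/\sqrt{2N}$, so the claim follows from \eqref{eq:conditional}.

Suppose that $\ell\le16$. Let $Z'\le Z_*$ be the $q$th largest of the numbers $|e_1\tr z_i|$, and let $\varrho\ge G$ be the norm of the residual vector of the first block. This vector is standard Gaussian in a space of dimension $N-1$, and $Z'/\varrho$ depends only on its direction and on the signs. Hence $Z'/\varrho$ and $\varrho$ are independent. Inequality \eqref{eq:dterm}, applied to the scalar problem formed by the first block, gives $\BP(Z'>1/40)\ge1/6$. Since $\BP(\varrho^2\ge12N)\le1/12$, we have $Z'/\varrho\ge1/(40\sqrt{12N})$ with probability at least $1/12$. By independence,
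\[
\BP\Big(Z_*\ge\frac{c_0\sqrt{\ln(1/\delta)}}{40\sqrt{12N}}\Big)\ge\frac{\BP(\mathcal E)}{12}>\frac{\sqrt\delta}6>\delta.\qedhere
\]
\end{proof}

\begin{remark}
Requiring any $d$ regressors to span $\BR^d$, as in \cite{SC1}, does not lower the threshold for a uniform bound. Let $d,N\ge2$. In Step i), replace the condition $\pi(i)>\pi(0)$ by the condition that the $i$th sign sequence is not constant on block $d$, and look for lines along the other blocks. Then $z_i\ne0$ almost surely, so by \eqref{eq:axis} a line is supported by $q$ \emph{strict} inequalities with probability at least $(1-e^{-5\delta/2})/2>\delta$. Strict inequalities at two given points survive small changes of the regressors. By Fatou's lemma, there are designs in general position, arbitrarily close to the periodic one, whose diameter exceeds any prescribed number with probability greater than $\delta$.
\end{remark}

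\begin{remark}
The leading constants in \eqref{eq:sharp} are sharp. Take Gaussian noises, fix $d,m,q$, and let $N_n\to\infty$. Given the signs, the $z_i$ are jointly Gaussian with covariances $\sigma^2(U\tr D_iD_jU-K_iK_j)$. The matrices $K_i$ and $U\tr D_iD_jU$, $i\ne j$, have mean squared Frobenius norm at most $d/N_n$. By \eqref{eq:sums}, the left-hand side of \eqref{eq:sharp} thus converges in law to $\sigma$ times the $q$th largest of $m-1$ independent $\chi_d$ variables. The $(1-\delta)$-quantile of this limit is equivalent to $\sigma\sqrt d$ as $d\to\infty$, and to $\sigma\sqrt{2\ell}$ as $\delta\to0$.
\end{remark}

\begin{remark}\label{rem:correction}
Expression \eqref{eq:old} grows like $\ln^{1/4}(1/\delta)$. For $d=1$, $\varphi_t=1$ and fixed $m,q$, Theorem \ref{thm:lower}(b) requires the growth $\ln^{1/2}(1/\delta)$. So the bound as printed in \cite{SC1} fails for sufficiently small $\delta$ and large $n$. The cause is in Lemma 2 of that paper, where the variable is divided by $n\lambda_0$ but the boundary between the two tail regimes is not. The $\mathcal O(1/\sqrt n)$ rate obtained there is not affected.
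\end{remark}

\section{Numerical Comparison}\label{sec:numerical}

Table \ref{tab:comparison} evaluates the formulas for $95\%$ regions with $m=100$, $q=5$, $\delta=0.01$ and $\kappa=\rho=1$. No simulation is involved. The earlier bounds are taken as printed, with the regularization parameter of \cite{SC3} sent to zero. The last column shows the classical $95\%$ ellipsoid for Gaussian noises of known variance.

\begin{table}[ht]
\centering
\begin{tabular}{r|rrr|rrrr}
\hline
&\multicolumn{3}{c|}{Smallest admissible $n$}&\multicolumn{4}{c}{Limit of (diameter bound)$\,\cdot\sqrt{n\lambda_0}/\sigma$}\\
$d$&\cite{SC1}&\cite{SC3}&Theorem \ref{thm:sharp}&\cite{SC1}&\cite{SC3}&Theorem \ref{thm:sharp}&Gaussian\\
\hline
2&90&45&20&29.4&20.8&9.4&4.9\\
10&2570&257&104&65.7&46.5&12.9&8.6\\
50&72287&1446&539&146.9&103.9&20.7&16.4\\
\hline
\end{tabular}
\caption{Sample size conditions and large-sample diameter bounds.}\label{tab:comparison}
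\end{table}

For $d=50$, the limiting bound exceeds the diameter of the Gaussian ellipsoid by about a quarter, whereas the better of the earlier bounds is more than six times that diameter.

\section{Conclusion}\label{sec:conclusion}

We have bounded the diameter of SPS regions without a coherence assumption. For a given coherence, we have located the worst-case threshold on $N_n$ within an additive constant. Beyond twice this threshold, we have found the worst-case radius within an absolute factor. The results also guide the choice of the tuning parameters: at a fixed confidence level, taking $q$ of order $\log(d/\delta)$ removes the logarithmic factors from the required sample size.

Two questions remain open. We have not determined the exact rate at which the radius grows as $N_n$ decreases to the threshold, and our proofs do not cover regressors that depend on past noises.

\appendix

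\section{Proof of Lemma \ref{lem:weights}}\label{app:weights}

If $N\le N_n$, then the weights $\omega_t=1$ are feasible in \eqref{eq:Lambda}. They are optimal because $R_\omega\preceq R_n$ for all $\omega$.

For \eqref{eq:deletion}, fix $\eta>0$ and consider the $\omega\in[0,1]^n$ with $N\omega_t\varphi_t\varphi_t\tr\preceq R_\omega+\eta I$ for all $t$. This set is compact and contains $0$, so some $\omega$ in it maximizes $\sum_t\omega_t$. The $t$th constraint is equivalent to
\[
l_t\defeq\omega_t\varphi_t\tr(R_\omega+\eta I)^{-1}\varphi_t\le1/N .
\]
Increasing $\omega_t$ preserves all the other constraints. By maximality, $l_t=1/N$ for every $t$ in $J\defeq\{t:\omega_t<1\}$. Since $\sum_tl_t=\Tr\big(R_\omega(R_\omega+\eta I)^{-1}\big)\le d$, we get $|J|\le dN$. So $\lambda_{\min}(R_\omega)$ is at least the right-hand side of \eqref{eq:deletion}. Any limit point of these weights as $\eta\to0$ is feasible in \eqref{eq:Lambda} and satisfies the same bound. \qed

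\section{Proof of Lemma \ref{lem:mgf}}\label{app:mgf}

We follow the Walsh coefficients of $e^{\tau K}x$ in a norm that changes with $\tau$. Differentiating a time-dependent norm is familiar from hypercontractivity \cite{Gross}. Related operator methods for moments of random matrices appear in \cite{Buchholz,Fock}.

By symmetry we may assume $s>0$, and we may discard the zero vectors $v_t$. In this appendix, $h_t\defeq\|v_t\|^2\le1/N$. Fix a unit vector $x$ and expand
\[
e^{\tau K}x=\sum_{J\subseteq[n]}f_J(\tau)\prod_{t\in J}\alpha_t ,
\]
with deterministic $f_J(\tau)\in\BR^d$. Differentiating and using $\alpha_t^2=1$ gives
\begin{equation}\label{eq:ode}
f_J'=\sum_{t=1}^nv_tv_t\tr f_{J\triangle\{t\}},
\end{equation}
where $\triangle$ is the symmetric difference. Also $f_\emptyset(0)=x$. Since $K^j$ has degree at most $j$ in the signs, $f_J(\tau)=\mathcal O(\tau^{|J|})$ as $\tau\to0$.

For $0<\tau\le s/2$, define
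\[
a_t\defeq\tanh(h_t\tau),\qquad b_t\defeq\tanh(h_t(s-\tau)),\qquad c_t\defeq\frac{b_t}{a_t},\qquad c_J\defeq\prod_{t\in J}c_t,
\]
and let $F(\tau)\defeq\sum_Jc_J\|f_J\|^2$. Since $c_J=\mathcal O(\tau^{-|J|})$, we have $F(\tau)\to1$ as $\tau\to0$. At $\tau=s/2$ all $c_t$ equal one, so Parseval's identity gives
\[
F(s/2)=\BE\|e^{sK/2}x\|^2=x\tr(\BE\,e^{sK})x .
\]

We now differentiate $F$, using \eqref{eq:ode} and pairing each $J\not\ni t$ with $J\cup\{t\}$:
\begin{equation}\label{eq:Fprime}
F'=\sum_{t=1}^n\sum_{J\not\ni t}c_J\Big[2(1+c_t)\,(v_t\tr f_J)(v_t\tr f_{J\cup\{t\}})+c_t'\,\|f_{J\cup\{t\}}\|^2\Big].
\end{equation}
From $a_t'=h_t(1-a_t^2)$ and $b_t'=-h_t(1-b_t^2)$ we obtain
\[
c_t'=-\frac{h_t(a_t+b_t)(1-a_tb_t)}{a_t^2}\le0 .
\]
Write $y\defeq v_t\tr f_J$ and $z\defeq v_t\tr f_{J\cup\{t\}}$. Since $h_t\|f_{J\cup\{t\}}\|^2\ge z^2$ and $1+c_t=(a_t+b_t)/a_t$, the bracket in \eqref{eq:Fprime} is at most
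\[
(a_t+b_t)\Big(\frac{2yz}{a_t}-\frac{z^2}{a_t^2}+c_tz^2\Big)\le(a_t+b_t)\big(y^2+c_tz^2\big).
\]
Substituting this into \eqref{eq:Fprime} and using both parts of \eqref{eq:frame}, we find
\[
F'\le\sum_{t=1}^n(a_t+b_t)\sum_{J\subseteq[n]}c_J(v_t\tr f_J)^2\le\Big(\tanh\frac\tau N+\tanh\frac{s-\tau}N\Big)F .
\]
Integration over $(0,s/2]$ gives
\[
\ln F(s/2)\le\int_0^s\tanh(\tau/N)\,d\tau=N\ln\cosh(s/N).
\]
As $x$ was an arbitrary unit vector, \eqref{eq:mgf} follows. \qed

\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}

Let $K\defeq\tilde K_1$ and $\xi\defeq g/N\in(0,1)$, so that $\gamma=(1-\xi)^3$. We claim that there is an $s>0$ with
\begin{equation}\label{eq:claim}
\BE\,e^{sK^2}\preceq2^{1-g}e^{s(1-\gamma)}I .
\end{equation}

Suppose first that $\xi\le1/3$, and take $s=3N/8$. Let $G$ be standard normal and independent of $K$. Lemma \ref{lem:mgf} and the inequality $\cosh u\le e^{u^2/2}$ give
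\[
\BE\,e^{sK^2}=\BE\,e^{\sqrt{2s}\,GK}\preceq\BE\,e^{sG^2/N}I=(1-2s/N)^{-1/2}I=2I .
\]
Moreover, $1-\gamma=\xi(3-3\xi+\xi^2)\ge2\xi$. Hence $s(1-\gamma)\ge3g/4\ge g\ln2$, and \eqref{eq:claim} holds.

Suppose next that $y\defeq1-\xi<2/3$, and take $s=N\lambda$ with $\lambda\defeq\frac12\ln(2/\gamma)$. We have $\|K\|\le1$, and $e^{su^2}\le e^{su}+e^{-su}$ for $|u|\le1$. So Lemma \ref{lem:mgf} gives $\BE\,e^{sK^2}\preceq2\cosh^N(\lambda)I$. Since $\gamma=y^3$,
\[
e^{-\lambda(1-\gamma)}\cosh\lambda=\frac12\,e^{\lambda\gamma}\Big(1+\frac\gamma2\Big)\le\frac12\exp\Big(y\cdot\frac{y^2}2\ln\frac{2e}{y^3}\Big).
\]
The function $\frac{y^2}2\ln(2e/y^3)$ is increasing on $(0,1]$, and its value at $2/3$ is less than $0.65<\ln2$. The right-hand side is therefore at most $2^{y-1}=2^{-g/N}$. Raising to the power $N$ proves \eqref{eq:claim}.

Fix $\CI$. The matrices $\tilde K_i$ are independent copies of $K$. By Markov's inequality, \eqref{eq:tropp} and \eqref{eq:claim},
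\[
\BP\Big(\lambda_{\max}\Big(\sum_{i\in\CI}\tilde K_i^2\Big)>q(1-\gamma)\Big)\le e^{-sq(1-\gamma)}\,\BE\Tr\exp\Big(s\sum_{i\in\CI}\tilde K_i^2\Big)\le d\,2^{(1-g)q}.
\]
There are at most $(em/q)^q$ sets $\CI$. By the definition \eqref{eq:g} of $g$, the probability that \eqref{eq:gap} fails is at most
\[
d\Big(\frac{2em}q\Big)^q2^{-gq}=\delta\Big(\frac e8\Big)^q\le\frac\delta2 .
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{lem:tail}}\label{app:tail}

For (a), let $G$ be a standard Gaussian vector independent of $Z$. Then
\[
\BE\,e^{\lambda\|Z\|^2/2}=\BE\,e^{\sqrt\lambda\,G\tr Z}\le\BE\,e^{\lambda G\tr\Sigma G/2}=\det(I-\lambda\Sigma)^{-1/2}.
\]
Now apply $-\ln(1-u)\le u/(1-u)$ to each eigenvalue $u$ of $\lambda\Sigma$.

For (b), let $u>a$ and take $\lambda=(1-a/u)/b^2$. Markov's inequality gives
\[
\BP(X>u)\le A\exp\Big(\frac\lambda2(au-u^2)\Big)=A\exp\Big(-\frac{(u-a)^2}{2b^2}\Big).
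\]
The choice $u=a+b\sqrt{2\ln(A/\eta)}$ completes the proof. \qed

\end{document}
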